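\documentclass[aps,physrev,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Thm.}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Hh}{\widehat H}
\newcommand{\St}{S^{\theta}}
\newcommand{\wb}{\bar\omega}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\textbf{The Resolution Limit of the Score Hamiltonian:\\
Excited States from an Imperfect Ground-State Score}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The score of a nodeless ground state determines its Hamiltonian. We ask how much of the excited spectrum survives when the score has error $\epsilon$ in $L^2$ of the data. The answer is a modulus $\omega(\epsilon)$: the largest first-order shift that a bounded potential, of size $\epsilon$ on the ground state, can produce in the energy window of interest. Given an upper bound on $\omega$, branching Langevin walkers that take majority votes recover the spectral function of any bounded function of position at a resolution of that order. The constants do not depend on the dimension or the level spacing. The cost is exponential in the inverse resolution in general. It is polynomial in $1/\epsilon$ for an isolated level, given its approximate position and an observable that couples to it. At every isolated level of finite multiplicity above a gapped ground state, no method using the score and $4\epsilon^{-2}$ samples improves on $\omega$ by more than a constant, in the local minimax sense. At energy $E$ below the ionization threshold $\Sigma$ we prove $\omega\le\epsilon^{\min\{1,2\sqrt{1-E/\Sigma}\}-o(1)}$, and this exponent is sharp. Diagonalizing the learned Score Hamiltonian guarantees only the exponent $\sqrt{1-E/\Sigma}$. For level $n\ge2$ of hydrogen the limit is $\epsilon^{2/n}$, up to logarithms.
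\end{abstract}

\maketitle

\section{Introduction}

A score-based model is trained to approximate the vector field $S=\nabla\log\rho$ of a data density $\rho$ \cite{Hyv,Song}. Halmos and Hanin \cite{HH} attach to this field the \emph{Score Hamiltonian}
\begin{equation}\label{eq:H}
\Hh=-\nabla^2+\tfrac12\nabla\cdot S+\tfrac14|S|^2 ,
\end{equation}
whose ground state is $\sqrt\rho$. If the data are positions measured in a nodeless quantum ground state, the exact score returns the physical Hamiltonian up to a constant. They illustrate this by computing excited levels of hydrogen from a network trained on $1s$ samples. They also use the gap of the learned operator to design annealing schedules.

Both applications need the spectrum to survive the error of a \emph{learned} score $\St$. Training controls this error only in $L^2(\rho)$. Excited states extend into regions where $\rho$ is very small, and there $\St$ is essentially unconstrained.

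Existing theory does not determine what survives. Work on inexact scores concerns the law of the generated samples \cite{Chen,KLV,Gu,GMRR}. Its Girsanov estimates also control imaginary-time correlators, but analytic continuation of a correlator with noise $\epsilon$ resolves, in general, only energy differences of order $1/\log(1/\epsilon)$ \cite{JG,Tref}. Variational methods extract levels from matrices of correlators \cite{CB,LW,NN}, with an accuracy tied to the trial basis. Spectral estimation from samples alone \cite{PV,GLV,CD} relies on smoothness, and its minimax theory treats densities bounded below on compact manifolds of fixed dimension.

In this article we identify the resolution limit for an arbitrary, possibly non-conservative, learned score in any dimension.
\begin{enumerate}[itemsep=0pt,parsep=0pt,topsep=2pt]
\item A nonlinear estimator, supplied with a bound on the modulus $\omega(\epsilon)$ of Definition~\ref{def:omega}, recovers spectral functions at a resolution of that order, however dense the levels are (Thm.~\ref{thm:green}). Its cost is exponential in the inverse resolution. For an isolated level with a suitable probe the cost is polynomial (Thm.~\ref{thm:level}).
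\item At each isolated level of finite multiplicity above a gapped ground state, $\omega(\epsilon)$ is also a lower bound for all methods that use the score and at most $4\epsilon^{-2}$ samples (Thm.~\ref{thm:lower}).
\item The ratio of the energy to the ionization threshold bounds $\omega$ by a sharp power of $\epsilon$. The resolution is linear in $\epsilon$ below three quarters of the threshold, and at every fixed energy under a log-Sobolev inequality (Thm.~\ref{thm:exponent}).
\item Below the threshold, the learned Hamiltonian itself reproduces the true real-time dynamics, but with a strictly worse exponent in the worst case (Thm.~\ref{thm:plugin}, Prop.~\ref{prop:PT}).
\end{enumerate}

\section{Main Results}

Let $\rho$ be a continuous, strictly positive probability density on $\mathbb R^d$, and put $\psi=\sqrt\rho$. Throughout we assume that states of finite energy have finite kinetic energy, meaning that the form domain of $\Hh$ lies in $H^1(\mathbb R^d)$. This covers positive ground states of Coulomb potentials and of smooth potentials bounded below. The learned score is any measurable field with
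\begin{equation}\label{eq:err}
\|\St-S\|_{L^2(\rho)}\le\epsilon,\qquad 0<\epsilon\le\tfrac12 .
\end{equation}
We write $\Hh_\theta$ for \eqref{eq:H} with $\St$ in place of $S$. Appendix~\ref{app:prelim} defines both operators through their forms. We address two questions:
\begin{enumerate}[itemsep=0pt,parsep=0pt,topsep=2pt]
\item How finely can the spectrum of $\Hh$ be resolved from $\St$ and samples of $\rho$?
\item Does the spectrum of $\Hh_\theta$ attain that resolution?
\end{enumerate}

\begin{definition}[Resolution modulus]\label{def:omega}
Let $\Pi_I$ be the spectral projection of $\Hh$ onto an interval $I$. Set
\begin{equation}\label{eq:omega}
\omega_I(\epsilon)=\sup\bigl\{\|\Pi_I\,w\,\Pi_I\|:\ w:\mathbb R^d\to[0,1],\ \|w\|_{L^2(\rho)}\le\epsilon\bigr\}.
\end{equation}
\end{definition}

Thus $\omega_I$ is the largest first-order shift in $I$ caused by a potential that the ground state barely feels. If $\Pi_I\ne0$, then $\epsilon\le\omega_I(\epsilon)\le1$. Also $\omega_I(c\epsilon)\le c\,\omega_I(\epsilon)$ for $c\ge1$.

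In \S\ref{sec:upper} and \S\ref{sec:lower} we rescale space so that the energy being probed is $1$, and we fix a window $I=[1-\gamma,1+\gamma]$ with $0<\gamma\le\frac12$. In general units, $\epsilon$ is the score error divided by the square root of that energy. At the first excited level this is, up to normalization, the ratio $\epsilon_{\rm score}/\sqrt\Delta$ of \cite{HH}.

\subsection{Spectroscopy with an Imperfect Score}\label{sec:upper}

A \emph{probe} is a known function $g:\mathbb R^d\to[-1,1]$. Its Green function is
\[
\cG_g(z)=\langle g\psi,(\Hh-z)^{-1}g\psi\rangle_{L^2(dx)} .
\]
The number $\eta\,\mathrm{Im}\,\cG_g(1+i\eta)\in[0,1]$ is the spectral weight of $g\psi$ near energy $1$, measured with a Lorentzian of width $\eta$.

We count cost in \emph{runs}. A run is one unit of time of the Euler scheme for $dY=\St(Y)\,dt+\sqrt2\,dB$, with a step small enough for \eqref{eq:step}. If $\St$ is $\ell$-Lipschitz, $O(1+d\ell^2\epsilon^{-2})$ score evaluations per run suffice. The estimators are given $\gamma$, $\epsilon$, the step, and a number $\wb$ with
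\begin{equation}\label{eq:wb}
\max\{\epsilon,\omega_I(\epsilon)\}\le\wb\le1 .
\end{equation}

\begin{theorem}[Stable continuation toward the real axis]\label{thm:green}
Assume \eqref{eq:err} and \eqref{eq:wb}. For every probe $g$ and every $0<\eta\le\sqrt{\wb}$, there is an estimator that uses $\lceil\eta^2/\wb^2\rceil$ independent samples of $\rho$ and at most $\epsilon^{-C/\eta}$ runs, and that satisfies
\begin{equation}\label{eq:green}
\bigl|\widehat{\cG}-\cG_g(1+i\eta)\bigr|\le C\,\wb/\eta^{2}
\end{equation}
with probability at least $0.9$. The constant $C$ depends only on $\gamma$.
\end{theorem}

The bound \eqref{eq:green} is what the resolvent identity would give if $\Hh$ were known to within $C\wb$ in operator norm. The window may contain any number of levels, with any spacing. Neither $\Hh$ nor $\Hh_\theta$ needs a gap.

\begin{theorem}[An isolated level in polynomial time]\label{thm:level}
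Assume \eqref{eq:err} and \eqref{eq:wb}. Suppose that the spectrum of $\Hh$ in $I$ lies in an interval $[E_-,E_+]\subset[1-\frac\gamma2,1+\frac\gamma2]$, and that a probe satisfies $\|\Pi_I\,g\psi\|\ge a$ for a known $a>0$. There is an estimator that uses $2\lceil\epsilon^{-2}\rceil$ samples and at most $\epsilon^{-C}$ runs, and that satisfies
\[
\operatorname{dist}\bigl(\widehat E,[E_-,E_+]\bigr)\le C\,\wb
\]
with probability at least $0.9$. The constant $C$ depends only on $\gamma$ and $a$. For a single level, possibly degenerate, $E_-=E_+$.
\end{theorem}

Both estimators iterate a map of the form
\begin{equation}\label{eq:iter}
v\longmapsto\Theta\bigl(p(P_\theta)v+u\bigr).
\end{equation}
Here $P_\theta$ is the Markov kernel of a run, $p$ is a polynomial filter, and $u$ is a source. The function $\Theta$ is close to the identity near $0$ and saturates at $\pm1$. A linear iteration can build up a large amplitude in the rare region where $\St$ is wrong. Saturation caps that amplitude. We hold the signal at size $\sigma=\epsilon/\sqrt{\wb}$, where saturation and score error each disturb the window by only $O(\wb\sigma)$ per step.

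No function of $d$ variables is ever stored. The value $v(x)$ is the bias of a coin, and $\Theta$ is a majority vote among walkers launched from $x$. Restoring a signal by majority goes back to von Neumann \cite{vN}. Computing with biases is the idea behind Bernoulli factories \cite{KO}, and voting on branching diffusions represents the Allen--Cahn equation \cite{EFP}. The new ingredient is the one-step estimate of Lemma~\ref{lem:step}.

\subsection{Matching Lower Bound}\label{sec:lower}

The next theorem is a two-point bound in the manner of \cite{DL}. It holds at each individual Hamiltonian.

\begin{theorem}[The modulus is the limit]\label{thm:lower}
Suppose that $\Hh$ has gap $\Delta\ge\gamma$, and that its only spectral point in $I$ is the eigenvalue $1$, of finite multiplicity. Let $\phi$ be a real normalized eigenfunction, $\kappa=d_{\rm TV}(\phi^2,\rho)$ and $\omega=\omega_I(\epsilon)$. Then $\kappa>0$, and there is a density $\rho'$, whose Score Hamiltonian differs from $\Hh$ by a bounded potential, with the following properties.
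\begin{enumerate}[label=(\roman*),itemsep=0pt,parsep=0pt,topsep=2pt]
\item The field $\St=S$ satisfies \eqref{eq:err} for both $\rho$ and $\rho'$.
\item $d_{\rm TV}(\rho^{\otimes N},\rho'^{\otimes N})\le\frac14$ for $N\le4\epsilon^{-2}$.
\item The level moves to a multiplet within $\gamma\omega/8$ of $1$, whose top $E'$ satisfies $E'\ge1+\kappa^2\gamma\,\omega/144$.
\item On $[1-\frac\gamma2,1+\frac\gamma2]$ this multiplet is the whole spectrum, and the modulus of $\rho'$ is at most $2\omega$. The overlap of each probe with the multiplet changes by at most $\sqrt\omega/4$.
\end{enumerate}
If the level is simple and $\|\Pi_I\,g\psi\|\ge a>0$, then the two values of $\cG_g(1+i\eta)$ differ by at least $c\,\omega/\eta^2$ for $\omega\le\eta\le c\sqrt\omega$, where $c=c(\gamma,\kappa,a)>0$.
\end{theorem}

By (i) and (ii), no estimator can come within less than half of these separations with probability above $5/8$ under both densities. This holds even with full knowledge of $\St$ and unlimited computation. By (iii) and (iv), for small $\epsilon$ the alternative $\rho'$ satisfies the hypotheses of the upper bounds with comparable parameters. So at such levels the errors in Thms.~\ref{thm:green} and \ref{thm:level}, with $\wb\asymp\omega$, are optimal up to factors independent of $\epsilon$, in the ranges stated.

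\subsection{The Ionization Threshold Sets the Exponent}

We say that $\rho$ \emph{binds up to $\Sigma$ with constant $K$} if
\begin{equation}\label{eq:SP}
\Sigma\int u^2\rho\le\int|\nabla u|^2\rho+K\Bigl(\int|u|\rho\Bigr)^2
\end{equation}
for all $u\in L^2(\rho)$ of finite energy. This is a super-Poincar\'e inequality at a single scale \cite{Wang}.

\begin{theorem}[Universal exponent]\label{thm:exponent}
Assume \eqref{eq:SP}. Let $I\subset[0,E]$ with $E<\Sigma$, and let $0<\beta<\sqrt{1-E/\Sigma}$. Then
\begin{equation}\label{eq:exponent}
\omega_I(\epsilon)\le C\,\epsilon^{\min\{1,2\beta\}},\qquad C=C(E,\Sigma,K,\beta).
\end{equation}
Condition \eqref{eq:SP} holds, with some $K$, for every $\Sigma$ below the bottom of the essential spectrum. Under the log-Sobolev inequality $\mathrm{Ent}_\rho(u^2)\le2C_{\rm LS}\int|\nabla u|^2\rho$, it holds for every $\Sigma$, with $K=e^{2C_{\rm LS}\Sigma-1}/(2C_{\rm LS})$.
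\end{theorem}

The proof bounds $L^p$ norms of excited states divided by the ground state. That subject is classical \cite{DS}. We give a short argument that is uniform over a whole spectral subspace and over the dimension.

For $E<\frac34\Sigma$ the resolution is $O(\epsilon)$. Under a log-Sobolev inequality this holds at every fixed energy. Ground states of uniformly convex potentials satisfy such an inequality with a constant independent of $d$ \cite{BL,BGL}. For an anharmonic lattice with a uniformly convex potential, the constants in Thm.~\ref{thm:green} and \eqref{eq:exponent} are therefore independent of the number of sites.

\subsection{Diagonalizing the Learned Hamiltonian}

We turn to question 2.

\begin{theorem}[Dynamics of the learned Hamiltonian]\label{thm:plugin}
Assume \eqref{eq:err} and \eqref{eq:SP}, and let $E<\Sigma$ and $0<\beta<\sqrt{1-E/\Sigma}$. For all real $t$,
\[
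\bigl\|\bigl(e^{-it\Hh_\theta}-e^{-it\Hh}\bigr)\Pi_{[0,E]}\bigr\|\le C(1+|t|)\,\epsilon^{\beta},\qquad C=C(E,\Sigma,K,\beta).
\]
Every eigenvalue of $\Hh$ in $[0,E]$ lies within $C\epsilon^\beta$ of the spectrum of $\Hh_\theta$.
\end{theorem}

This does not exclude spurious levels of $\Hh_\theta$. One of them can resonate with a true level and displace it, which makes the weaker exponent unavoidable.

\begin{proposition}[Both exponents are sharp]\label{prop:PT}
For each $b\in(0,1)$ there is a density on $\mathbb R$ whose first excited level $E$ and essential threshold $\Sigma$ satisfy $\sqrt{1-E/\Sigma}=b$, and for which the following holds for all small $\epsilon$. Every window containing $E$ has $\omega_I(\epsilon)\ge c\,\epsilon^{\min\{1,2b\}}$. Moreover, some conservative $\St$ satisfies \eqref{eq:err} and
$\operatorname{dist}(E,\operatorname{spec}\Hh_\theta)\ge c\,\epsilon^{b}$.
\end{proposition}

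From the same field $\St$, the estimator of Thm.~\ref{thm:level} attains the exponent $\min\{1,2b\}$, up to an arbitrarily small loss.

\subsection{The Hydrogen Atom}

Let $\Hh=-\nabla^2-2/r+1$ on $\mathbb R^3$. Then $\rho\propto e^{-2r}$, $E_n=1-n^{-2}$, and the threshold is $\Sigma=1$. Hence $\sqrt{1-E_n/\Sigma}=1/n$, and the level $n=2$ lies exactly at three quarters of the threshold.

\begin{proposition}[Hydrogen]\label{prop:hyd}
Fix $n\ge2$ and a window containing only $E_n$. As $\epsilon\downarrow0$,
\[
\omega(\epsilon)\asymp\epsilon\,\log^{7/2}(1/\epsilon)\quad(n=2),\qquad
\omega(\epsilon)\asymp\epsilon^{2/n}\log^{2n-2/n}(1/\epsilon)\quad(n\ge3).
\]
Furthermore, for each $\delta>0$ there are $k\in\mathbb N$ and $\tau>0$ with the following property. Add to $\Hh$ an unknown potential $W$ that vanishes on the unit ball and has $\|W\|_{C^k}\le\tau$. From $N$ ground-state samples alone, the minimax error, at confidence $0.9$, for the excitation energies of the $n$th multiplet lies between $cN^{-1/n}$ and $CN^{-1/n+\delta}$.
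\end{proposition}

\subsection{Discussion.}

A learned score holds more spectral information than a single imaginary-time correlator, because its dynamics can be restarted from any point and the outcomes combined nonlinearly. Below the ionization threshold this removes the exponential sensitivity of analytic continuation to the data. In Thm.~\ref{thm:green} an exponential cost remains in the computation, and we do not know whether it is necessary.

Our results require a nodeless ground state, so they do not cover general fermionic systems. The error $\epsilon$ is the total score error, not the error per coordinate. We have proved optimality only at isolated levels and for at most $4\epsilon^{-2}$ samples. The constants have not been optimized for practical use.

\begin{thebibliography}{99}
\bibitem{Hyv} A. Hyv\"arinen, J. Mach. Learn. Res. \textbf{6}, 695 (2005).
\bibitem{Song} Y. Song \emph{et al.}, Score-based generative modeling through stochastic differential equations, ICLR (2021).
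\bibitem{HH} P. Halmos and B. Hanin, The Score Hamiltonian: Mapping diffusion models to adiabatic transport, arXiv:2606.05217.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, Sampling is as easy as learning the score, ICLR (2023).
\bibitem{KLV} F. Koehler, H. Lee, and T.-D. Vuong, Efficiently learning and sampling multimodal distributions with data-based initialization, arXiv:2411.09117.
\bibitem{Gu} A. Gu, K. Tian, H. Yang, and Y. Zhu, The tractability landscape of sampling with inexact scores, arXiv:2607.19004.
\bibitem{GMRR} G. Giapitzakis, A. Moitra, A. Risteski, and D. Rohatgi, Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses, arXiv:2611.23617.
\bibitem{JG} M. Jarrell and J. E. Gubernatis, Phys. Rep. \textbf{269}, 133 (1996).
\bibitem{Tref} L. N. Trefethen, BIT Numer. Math. \textbf{60}, 901 (2020).
\bibitem{CB} D. M. Ceperley and B. Bernu, J. Chem. Phys. \textbf{89}, 6316 (1988).
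\bibitem{LW} M. L\"uscher and U. Wolff, Nucl. Phys. B \textbf{339}, 222 (1990).
\bibitem{NN} F. No\'e and F. N\"uske, Multiscale Model. Simul. \textbf{11}, 635 (2013).
\bibitem{PV} L. Pillaud-Vivien, F. Bach, T. Leli\`evre, A. Rudi, and G. Stoltz, Statistical estimation of the Poincar\'e constant and application to sampling multimodal distributions, AISTATS (2020).
\bibitem{GLV} N. Garc\'ia Trillos, C. Li, and R. Venkatraman, Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds, preprint (2025).
\bibitem{CD} Y. Chaubet and V. Divol, Minimax spectral estimation of weighted Laplace operators, preprint (2025).
\bibitem{vN} J. von Neumann, in \emph{Automata Studies} (Princeton University Press, 1956), p.~43.
\bibitem{KO} M. S. Keane and G. L. O'Brien, ACM Trans. Model. Comput. Simul. \textbf{4}, 213 (1994).
\bibitem{EFP} A. Etheridge, N. Freeman, and S. Penington, Branching Brownian motion, mean curvature flow and the motion of hybrid zones, Electron. J. Probab. \textbf{22} (2017).
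\bibitem{DL} D. L. Donoho and R. C. Liu, Ann. Statist. \textbf{19}, 633 (1991).
\bibitem{Wang} F.-Y. Wang, J. Funct. Anal. \textbf{170}, 219 (2000).
\bibitem{DS} E. B. Davies and B. Simon, J. Funct. Anal. \textbf{59}, 335 (1984); \textbf{65}, 126 (1986).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes} (de Gruyter, 2011).
\bibitem{DK} C. Davis and W. M. Kahan, SIAM J. Numer. Anal. \textbf{7}, 1 (1970).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order} (Springer, 2001).
\end{thebibliography}

\appendix

\section*{Overview of Supplementary Material}

Appendix~\ref{app:prelim} defines the operators and collects three tools: a comparison of path laws, the majority vote, and perturbation of an isolated multiplet. Appendix~\ref{app:proofs} proves the one-step estimate and then the five theorems. Appendix~\ref{app:examples} treats the two solvable examples.

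\section{Technical Preliminaries}\label{app:prelim}

The ground-state transform $u\mapsto u\psi$ identifies $\Hh$ with the operator $L\ge0$ on $L^2(\rho)$ associated with the form
\[
\cE(u)=\int|\nabla u|^2\rho,\qquad u\in H^1_{\rm loc}\cap L^2(\rho),\quad \cE(u)<\infty .
\]
This is our definition of $\Hh$ when $S$ is rough. Norms and inner products of functions are taken with respect to $\rho$, and those of wave functions with respect to $dx$. In both pictures we write $\Pi=\Pi_I$, and $\cV$ for its range.

The bounded, compactly supported $H^1$ functions form a core for $\cE$. This class is preserved by multiplication by $\psi^{\pm1}$. We define $\Hh_\theta$ by closing the form $\int|\nabla\phi-\frac12\St\phi|^2dx$ on it. The form is closable because $\St\in L^2_{\rm loc}$, and for smooth $\St$ it gives the Friedrichs extension of \eqref{eq:H}. At $\phi=v\psi$ it equals $\|\nabla^\theta v\|^2$, where
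\[
\nabla^\theta v=\nabla v-\tfrac12\,\mathsf e\,v,\qquad \mathsf e=\St-S .
\]

Since $\psi\in H^1$, both $S$ and $\St$ lie in $L^2(\rho)$. The stationary diffusion $X$ with semigroup $e^{-tL}$ is a weak solution of $dX=S(X)dt+\sqrt2\,dB$ \cite{FOT}. We choose the Euler step $t_0$, with $1/t_0\in\mathbb N$, so that
\begin{equation}\label{eq:step}
\mathbb E|\St(X_t)-\St(X_0)|^2=2\langle\St,(1-e^{-tL})\St\rangle\le\epsilon^2\qquad(0\le t\le t_0).
\end{equation}
Such a step exists by strong continuity. If $\St$ is $\ell$-Lipschitz, the left side is at most $2td\ell^2$. Let $P=e^{-L}$, and let $P_\theta$ be the kernel of one run.

\begin{lemma}[Comparison of paths]\label{lem:path}
Let $\mathsf P=\rho(dx)P^k(x,dy)$ and $\mathsf P_\theta=\rho(dx)P_\theta^k(x,dy)$. If $|v|\le2$ and $|F|\le2$, then
\begin{align}
\|(P_\theta^k-P^k)v\|&\le3\sqrt k\,\epsilon,\label{eq:p1}\\
\|F\|_{L^2(\mathsf P_\theta)}&\le\|F\|_{L^2(\mathsf P)}+2\sqrt k\,\epsilon,\label{eq:p2}\\
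|\mathsf P_\theta F-\mathsf PF|&\le2\sqrt k\,\epsilon\,\bigl(\|F\|_{L^2(\mathsf P)}+\sqrt k\,\epsilon\bigr).\label{eq:p3}
\end{align}
\end{lemma}

\begin{proof}
We use Girsanov's entropy inequality in the localized form of \cite{Chen}, which needs only that its right side be finite. Together with \eqref{eq:err}, \eqref{eq:step} and stationarity, it gives
\[
\mathrm{KL}(\mathsf P\|\mathsf P_\theta)\le\frac14\int_0^k\mathbb E\bigl|S(X_t)-\St(X_{t_0\lfloor t/t_0\rfloor})\bigr|^2dt\le k\epsilon^2 .
\]
The chain rule, and Pinsker's inequality at each starting point, give \eqref{eq:p1}. Also $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P_\theta})^2\le k\epsilon^2$. The triangle inequality then gives \eqref{eq:p2}. For \eqref{eq:p3}, factor $d\mathsf P_\theta-d\mathsf P$ as a difference of squares and apply Cauchy--Schwarz.
\end{proof}

We say that a complex function $v$ \emph{has coins} if, given $x$, we can produce independent $\pm1$ variables with mean $\mathrm{Re}\,v(x)$, and others with mean $\mathrm{Im}\,v(x)$. In particular $|v|\le\sqrt2$.

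\begin{lemma}[Majority vote]\label{lem:vote}
For each $A$ there are an odd $m\ge3$ and a $1$-Lipschitz map $\Theta:\mathbb C\to\mathbb C$, preserving $\mathbb R$, such that
\begin{equation}\label{eq:Theta}
|\Theta(s)-s|\le\min\{|s|,|s|^3\}
\end{equation}
and the following holds. Let $p$ be a polynomial whose coefficients have $\ell^1$ norm at most $A$, and let $u$ be a known real function with $|u|\le1$. If $v$ has coins, so does $\Theta(p(P_\theta)v+u)$. One toss costs at most $m$ tosses for $v$ and $m\deg p$ runs.
\end{lemma}

\begin{proof}
The majority of $m$ independent coins of mean $y$ has mean $\alpha\int_0^y(1-t^2)^{(m-1)/2}dt$, where $\alpha$ makes this equal to $1$ at $y=1$. Comparison with a Gaussian integral gives $\alpha^2\ge2(m-1)/\pi$. Choose $m$ so that $\alpha\ge2A+1$. For real $s$ put
\[
\Theta(s)=\int_0^s(1-t^2/\alpha^2)_+^{(m-1)/2}\,dt .
\]
Then $0\le1-\Theta'(t)\le\min\{1,t^2\}$. For complex $s$, apply $\Theta$ to the real and imaginary parts separately. This gives the Lipschitz bound and \eqref{eq:Theta}.

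Let $s$ be the real or imaginary part of $p(P_\theta)v+u$. It is a real combination of $u$ and of the functions $P_\theta^k\mathrm{Re}\,v$ and $P_\theta^k\mathrm{Im}\,v$, with coefficients $c_i$ satisfying $\sum|c_i|\le\alpha$. Pick term $i$ with probability $|c_i|/\alpha$. For the source, toss a coin of mean $u(x)$. For any other term, make $k$ runs from $x$ and toss the appropriate coin at the endpoint. Multiply the outcome by $\operatorname{sign}c_i$. With the remaining probability, toss a fair coin. The result has mean $s(x)/\alpha$, so the majority of $m$ independent copies has mean $\Theta(s(x))$.
\end{proof}

\begin{lemma}[Isolated multiplets]\label{lem:pert}
Let $\Pi$ be a finite-rank spectral projection of a self-adjoint operator $H$ onto an interval at distance at least $\gamma$ from the rest of the spectrum. Let $W=W^*$ with $\|W\|\le\gamma/4$, and let $\Pi'$ be the corresponding projection of $H+W$. Then $\|\Pi'-\Pi\|\le\frac2\gamma\|W\Pi\|$. The ordered eigenvalues of the perturbed multiplet differ from those of $\Pi(H+W)\Pi$, on the range of $\Pi$, by at most $\frac2\gamma\|W\Pi\|^2$.
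\end{lemma}

\begin{proof}
The first claim is the $\sin\Theta$ theorem of \cite{DK}. For $z$ within $\gamma/4$ of the interval, the compression of $H+W-z$ to $\ker\Pi$ has an inverse $R(z)$ of norm at most $2/\gamma$. By the Schur complement formula, the perturbed eigenvalues are the fixed points of the ordered eigenvalues of $\Pi(H+W)\Pi-\Pi WR(z)W\Pi$. This matrix is nonincreasing in $z$, and its second term has norm at most $\frac2\gamma\|W\Pi\|^2$.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

Set
\[
\sigma=\frac{\epsilon}{\sqrt{\wb}},\qquad T(u)=\int\min\{|u|^4,|u|^2\}\,\rho .
\]
We have $T(u)\le\|u\|^2$ and $T(u+v)\le16\,(T(u)+T(v))$. If $|v|\le2$, then $\|v\|_4^4\le4T(v)$.

\begin{lemma}\label{lem:T}
\begin{enumerate}[label=(\alph*),itemsep=0pt,parsep=0pt,topsep=2pt]
\item If $h\in\cV$, then $T(h)^{1/2}\le\epsilon\max\{1,\|h\|^2/\sigma^2\}$.
\item $\|\Theta(s)-s\|^2\le T(s)$ and $|\langle f,\Theta(s)-s\rangle|\le T(f)+T(s)$.
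\item If $|v|\le2$ and $T(f),T(v)\le M\epsilon^2$, then $|\langle f,(P_\theta^k-P^k)v\rangle|\le C(M,k)\,\epsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w=\min\{|h|^2,1\}$. Then $\|w\|^2\le\int w|h|^2\rho=T(h)$. If $T(h)>\epsilon^2$, the function $\epsilon w/T(h)^{1/2}$ is admissible in \eqref{eq:omega}. Hence $\epsilon\,T(h)^{1/2}\le\wb\|h\|^2$.

(b) The first bound follows from \eqref{eq:Theta}. For the second, note that $\zeta(t)=\min\{t,t^3\}$ is increasing, so $|f|\zeta(|s|)\le|f|\zeta(|f|)+|s|\zeta(|s|)$.

(c) The part $f1_{|f|>1}$ has norm at most $\sqrt M\epsilon$, so it contributes $O(\epsilon^2)$ by \eqref{eq:p1}. For $f_1=f1_{|f|\le1}$, put $F(x,y)=\overline{f_1(x)}\,v(y)$. Both marginals of $\mathsf P$ equal $\rho$, so $\|F\|_{L^2(\mathsf P)}\le\|f_1\|_4\|v\|_4=O(\epsilon)$. Now apply \eqref{eq:p3}.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Let $\varphi(\lambda)=p(e^{-\lambda})$ satisfy $|\varphi|\le4$ on $[0,\infty)$ and $|\varphi|\le q\le1$ on $[0,\infty)\setminus I$. Let $|u|\le\epsilon$ and $|v|\le2$. Write $v=h+r$ with $h=\Pi v$, and suppose $\|h\|\le10\sigma$. Then $v^+=\Theta(p(P_\theta)v+u)$ satisfies
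\begin{equation}\label{eq:s1}
\|v^+-\varphi(L)h\|\le q\|r\|+C_1\epsilon .
\end{equation}
If in addition $\|r\|\le b\epsilon$, then
\begin{equation}\label{eq:s2}
\|\Pi v^+-\varphi(L)h-\Pi u\|\le C_2\,\wb\,\sigma .
\end{equation}
Here $C_1\ge1$ depends only on $\deg p$ and on a bound for the coefficients of $p$. The constant $C_2$ depends also on $b$.
\end{lemma}

\begin{proof}
Let $s=p(P_\theta)v+u$ and $h'=\varphi(L)h\in\cV$. Since $p(P)=\varphi(L)$, \eqref{eq:p1} gives $\|s-h'\|\le q\|r\|+C\epsilon$. Lemma~\ref{lem:T}(a) gives $T(h),T(h')\le C\epsilon^2$. Because $\Theta$ is $1$-Lipschitz, Lemma~\ref{lem:T}(b) yields
\[
\|\Theta(s)-h'\|\le\|s-h'\|+\|\Theta(h')-h'\|\le q\|r\|+C_1\epsilon .
\]
If $\|r\|\le b\epsilon$, then also $T(v),T(s)\le C\epsilon^2$. Take any $f\in\cV$ with $\|f\|=\sigma$, so that $T(f)\le\epsilon^2$. By Lemma~\ref{lem:T}(b) and (c),
\[
\langle f,v^+-\varphi(L)v-u\rangle=\langle f,\Theta(s)-s\rangle+\langle f,(p(P_\theta)-p(P))v\rangle=O(\epsilon^2).
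\]
Divide by $\sigma$, take the supremum over $f$, and use $\epsilon^2/\sigma=\wb\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:green}}

\emph{The filter.} Let $y=1-e^{1-\lambda}$, so that $|y|<2$ for $\lambda\ge0$. Put
\[
\varphi_0(\lambda)=(1-iy)(1-y^2/4)^D,\qquad\varphi=(1-\eta)\varphi_0 .
\]
These are polynomials in $e^{-\lambda}$, and $|\varphi_0|^2\le e^{-(D/2-1)y^2}$. Outside $I$ we have $|y|\ge\gamma/2$. Fix $D=D(\gamma)\ge3$ so that $|\varphi_0|\le\frac14$ there. The function $\mathcal R=\eta/(1-\varphi)$ satisfies $|\mathcal R|\le1$ and
\begin{equation}\label{eq:R}
\sup_{\lambda\ge0}\Bigl|\mathcal R(\lambda)-\frac{\eta}{\eta+i(\lambda-1)}\Bigr|\le C\eta .
\end{equation}
To see this, put $x=\lambda-1$. For $|x|\le x_0(\gamma)$, Taylor expansion gives $1-\varphi=(\eta+ix)(1+O(|x|))$. The difference in \eqref{eq:R} is then at most $C\eta|x|/|\eta+ix|\le C\eta$. For $|x|>x_0$ we have $|\varphi|\le1-c$, and both terms are $O(\eta)$.

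\emph{The iteration.} Let $v_0=0$ and $v_{j+1}=\Theta(p(P_\theta)v_j+\sigma\eta g)$, where $p(e^{-\lambda})=\varphi(\lambda)$. The source is bounded by $\sigma\sqrt{\wb}=\epsilon$. Take $C_1$ and $C_2$ from Lemma~\ref{lem:step}, with $q=\frac14$ and $b=2C_1$. They depend only on $\gamma$. If $\eta<C_2\wb$, the output $0$ satisfies \eqref{eq:green}, since $|\cG_g|\le1/\eta$. So assume $\eta\ge C_2\wb$.

Write $v_j=h_j+r_j$ with $h_j=\Pi v_j$. We claim that $\|h_j\|\le2\sigma$ and $\|r_j\|\le2C_1\epsilon$ for all $j$. Given these bounds at $j$, \eqref{eq:s1} and \eqref{eq:s2} give
\[
\|r_{j+1}\|\le\tfrac12C_1\epsilon+C_1\epsilon,\qquad
\|h_{j+1}\|\le2(1-\eta)\sigma+\eta\sigma+C_2\wb\sigma\le2\sigma ,
\]
which proves the claim by induction.

The vector $h_*=\sigma\mathcal R(L)\Pi g$ solves $h_*=\varphi(L)h_*+\sigma\eta\Pi g$. By \eqref{eq:s2},
\[
\|h_{j+1}-h_*\|\le(1-\eta)\|h_j-h_*\|+C_2\wb\sigma .
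\]
For $J=\lceil\eta^{-1}\log(1/\epsilon)\rceil$ we obtain $\|h_J-h_*\|\le\sigma(\epsilon+C_2\wb/\eta)$. Also $\|r_J\|\le2C_1\sqrt{\wb}\,\sigma$ and $\|\mathcal R(L)(1-\Pi)g\|\le\frac43\eta$. Each of $\epsilon$, $\sqrt{\wb}$ and $\eta$ is at most $\wb/\eta$. Combining these bounds with \eqref{eq:R} gives
\[
\bigl|\sigma^{-1}\langle g,v_J\rangle+i\eta\,\cG_g(1+i\eta)\bigr|\le C\wb/\eta .
\]

\emph{The readout.} At each of the $N=\lceil\eta^2/\wb^2\rceil$ samples $x_l$, form an unbiased estimate $\hat v_l$ of $v_J(x_l)$ by averaging $\lceil\sigma^{-2}\rceil$ tosses of each coin. Then $\mathbb E|\hat v_l|^2\le\|v_J\|^2+2\sigma^2\le C\sigma^2$. Output
\[
\widehat{\cG}=\frac{i}{\eta\sigma N}\sum_{l=1}^Ng(x_l)\hat v_l .
\]
Its standard deviation is at most $C/(\eta\sqrt N)\le C\wb/\eta^2$, so Chebyshev's inequality gives \eqref{eq:green}. By Lemma~\ref{lem:vote}, a toss costs $O(m^J)$ runs. There are $O(\epsilon^{-3})$ tosses, so the total is at most $\epsilon^{-C/\eta}$.\hfill$\square$

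\subsection{Proof of Theorem~\ref{thm:level}}

Constants here depend on $\gamma$ and $a$. We may assume that $\wb$ is smaller than any given such constant, since otherwise the output $\widehat E=1$ suffices.

\emph{Amplification.} By the Weierstrass theorem there is a real polynomial $p$ such that $\varphi(\lambda)=p(e^{-\lambda})$ satisfies $|\varphi|\le4$ on $[0,\infty)$, $\varphi\ge3$ on $[1-\frac\gamma2,1+\frac\gamma2]$, and $|\varphi|\le a/4$ outside $I$. Put $b=4C_1/a$ and
\[
v_0=b\epsilon g,\qquad v_{j+1}=\Theta(p(P_\theta)v_j).
\]
Write $v_j=h_j+r_j$ as before, and $\sigma_j=\|h_j\|$. For $\wb\le b^{-2}$ we have $ab\epsilon\le\sigma_0\le b\epsilon\le\sigma\le1$ and $\|r_0\|\le b\epsilon$. Suppose that $ab\epsilon\le\sigma_j<2\sigma$ and $\|r_j\|\le b\epsilon$. Then \eqref{eq:s1} gives $\|v_{j+1}-\varphi(L)h_j\|\le ab\epsilon/2$, and therefore
\[
\|r_{j+1}\|\le b\epsilon,\qquad2\sigma_j\le\sigma_{j+1}\le5\sigma_j .
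\]
Let $J$ be the first index with $\sigma_J\ge2\sigma$. Then $J\le\log_2(1/\epsilon)$. For $j\le J$ we have $\sigma_j\le10\sigma$, so Lemma~\ref{lem:T}(a) gives
\begin{equation}\label{eq:moments}
\|r_j\|\le b\epsilon\le\sigma_j/a,\qquad\|v_j\|_4^4\le C\epsilon^2 .
\end{equation}

\emph{Choosing the stage.} Split the samples into two batches of size $N=\lceil\epsilon^{-2}\rceil$. Every value $v_j(x)$ needed below is computed by averaging $O(\epsilon^{-4}\log(1/\epsilon))$ tosses. By Hoeffding's inequality, with probability $0.99$ all these values are accurate to $\epsilon^2$. Each empirical mean below then changes by at most $2\epsilon^2\le\sigma^2/2$.

Let $\hat\jmath$ be the first $j\le\log_2(1/\epsilon)$ for which the computed mean of $v_j^2$ over the first batch is at least $\sigma^2$. If there is none, output $1$. At $j=J$ the exact empirical mean has expectation at least $4\sigma^2$. By \eqref{eq:moments} its standard deviation is at most $C\epsilon^2=C\wb\sigma^2$. So $\hat\jmath\le J$, outside an event of probability $0.01$.

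Stopping at $j\le J$ requires the exact empirical mean to be at least $\sigma^2/2$. By Markov's inequality this has probability at most $4\sigma_j^2/(a\sigma)^2$. Since $\sigma_j$ grows geometrically, the sum of these bounds over all $j$ with $\sigma_j\le c\sigma$ is at most $0.02$ for a small constant $c$. Outside the excluded events, $\hat\jmath\le J$ and $\sigma_{\hat\jmath}\ge c\sigma$.

\emph{The readout.} Condition on $\hat\jmath$, and write $v=v_{\hat\jmath}$ and $h=\Pi v$. From each sample $x_l$ of the second batch make one run, ending at $y_l$. Put
\[
\widehat E=-\log\frac{\sum_lv(x_l)v(y_l)}{\sum_lv(x_l)^2},
\]
and output $1$ if this is undefined. For $F(x,y)=v(x)v(y)$, \eqref{eq:moments} gives $\|F\|_{L^2(\mathsf P)}\le\|v\|_4^2\le C\epsilon$. By \eqref{eq:p2}, \eqref{eq:p3}, \eqref{eq:moments} and Chebyshev's inequality, with probability $0.95$,
\[
\frac1N\sum_lv(x_l)v(y_l)=\langle h,Ph\rangle+O(\epsilon^2),\qquad
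\frac1N\sum_lv(x_l)^2=\|h\|^2+O(\epsilon^2).
\]
Now $\epsilon^2/\|h\|^2\le C\wb$, and $\langle h,Ph\rangle/\|h\|^2\in[e^{-E_+},e^{-E_-}]$. This proves the error bound. A toss costs $O(m^{\log_2(1/\epsilon)})$ runs, so the total cost is at most $\epsilon^{-C}$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

If $\kappa=0$, then $\phi/\psi\in H^1_{\rm loc}$ takes only the values $\pm1$. It would then have zero energy, so in fact $\kappa>0$.

We first find a function $w$, admissible in \eqref{eq:omega}, with
\begin{equation}\label{eq:w}
\|\Pi w\Pi\|-\int w\rho\ge\kappa\omega/4 .
\end{equation}
If $\omega\ge4\epsilon$, take any admissible $w$ with $\|\Pi w\Pi\|\ge\omega/2$, and use $\int w\rho\le\epsilon$. Otherwise take $w=\epsilon1_{\phi^2>\rho}$, for which the left side is at least $\epsilon\kappa$.

Let $\tau=\kappa\gamma/24$ and $W=\tau w$. Let $\psi'\ge0$ be the normalized ground state of $\Hh+W$. Its energy $e_0$ satisfies $0\le e_0\le\tau\int w\rho$. The ratio $\psi'/\psi$ solves a locally uniformly elliptic equation with a bounded potential, so it is continuous and positive \cite[Ch.~8]{GT}. By the ground-state transform on the core of Appendix~\ref{app:prelim}, the Score Hamiltonian of $\rho'=\psi'^2$ is $\Hh+W-e_0$. Its form domain is that of $\Hh$.

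Since $\|W\psi\|\le\tau\epsilon$, Lemma~\ref{lem:pert} for the ground level gives $\|\psi'-\psi\|\le3\tau\epsilon/\gamma\le\epsilon/8$. The total variation distance between the laws of $N$ samples is at most $\sqrt N\|\psi'-\psi\|$, which proves (ii). Because $W\ge0$,
\[
\tfrac14\|S-\nabla\log\rho'\|^2_{L^2(\rho')}=\langle\psi',\Hh\psi'\rangle
\le\langle\psi,W\psi\rangle-\langle\psi',W\psi'\rangle
\le2\|W\psi\|\,\|\psi'-\psi\|\le\tfrac14\tau\epsilon^2 .
\]
This proves (i).

Next, $\|W\Pi\|^2\le\tau^2\|\Pi w\Pi\|\le\tau^2\omega$. Lemma~\ref{lem:pert} and \eqref{eq:w} give
\begin{equation}\label{eq:shift}
E'-1\ge\tau\Bigl(\|\Pi w\Pi\|-\int w\rho\Bigr)-\frac{2\tau^2}{\gamma}\|\Pi w\Pi\|\ge\frac{\tau\kappa\omega}{6}.
\end{equation}
The same lemma, with $e_0\le\tau\epsilon\le\tau\omega$, places the whole multiplet within $3\tau\omega$ of $1$. This proves (iii).

The rest of the spectrum moves by at most $\tau$. Lemma~\ref{lem:pert} gives $\|\Pi'-\Pi\|\le\sqrt\omega/12$. If $w'$ is admissible for $\rho'$, then $\|w'\psi\|\le\frac98\epsilon$. Hence
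\[
\|\sqrt{w'}\,\Pi'\|\le\sqrt{9\omega/8}+\sqrt\omega/12\le\sqrt{2\omega}.
\]
For each probe, $\|\Pi'g\psi'-\Pi g\psi\|\le\sqrt\omega/12+\epsilon/8\le\sqrt\omega/4$. This proves (iv).

Finally, let the level be simple and take $c\le a$. The stated range of $\eta$ then forces $\omega\le a^2$, so the perturbed overlap is at least $a/2$. The real part of $\cG_g(1+i\eta)$ is at most $1/\gamma$ for $\rho$. For $\rho'$ it is at least
\[
\frac{a^2}{4}\,\frac{E'-1}{(E'-1)^2+\eta^2}-\frac2\gamma\ \ge\ \frac{a^2\tau\kappa}{48}\,\frac{\omega}{\eta^2}-\frac2\gamma .
\]
Since $\omega/\eta^2\ge c^{-2}$, the claim follows for small $c$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exponent}}

In this subsection and the next, $p=2/(1-\beta)$, so that $4(p-1)/p^2=1-\beta^2$. We show that
\begin{equation}\label{eq:Lp}
\|f\|_p\le C\|f\|\qquad\text{whenever }f=\Pi_{[0,E]}f .
\end{equation}
Given \eqref{eq:Lp}, H\"older's inequality yields $\int w|f|^2\rho\le\|w\|_{1/\beta}\|f\|_p^2$. An admissible $w$ has $\|w\|_{1/\beta}\le\epsilon^{\min\{1,2\beta\}}$, and \eqref{eq:exponent} follows.

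Take $f$ real with $\|f\|=1$. Fix $E_*$ with $E<E_*<(1-\beta^2)\Sigma$, and put
\[
F=\sum_{n\ge0}E_*^{-n}|L^nf| .
\]
The series converges in the form norm, $F\ge|f|$, and $\|F\|\le(1-E/E_*)^{-1}$. For $u$ in the domain of $L$ we have $|u|-e^{-tL}|u|\le|u-e^{-tL}u|$. Dividing by $t$ and letting $t\downarrow0$ gives Kato's inequality $\cE(|u|,\chi)\le\langle|Lu|,\chi\rangle$ for $\chi\ge0$ of finite energy. Summing over $n$ gives $\cE(F,\chi)\le E_*\langle F,\chi\rangle$.

Let $F_M=\min\{F,M\}$, $\chi=FF_M^{p-2}$ and $u=FF_M^{p/2-1}$. The chain rule gives $(1-\beta^2)|\nabla u|^2\le\nabla F\cdot\nabla\chi$, and $F\chi=u^2$. Hence $(1-\beta^2)\cE(u)\le E_*\|u\|^2$. Inserting this in \eqref{eq:SP} gives $\|u\|\le C_0\|u\|_1$, with $C_0$ depending only on $E,\Sigma,K,\beta$. For every $s>0$,
\[
\|u\|_1\le s^{p/2}+\|u\|\,\rho(F>s)^{1/2}\le s^{p/2}+\|u\|\,\|F\|/s .
\]
The choice $s=2C_0\|F\|$ gives $\|u\|\le2C_0s^{p/2}$. Letting $M\uparrow\infty$ proves \eqref{eq:Lp}.

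It remains to check the two sufficient conditions. Let $\Sigma<\Sigma'<\inf\operatorname{spec}_{\rm ess}\Hh$. Then $\Sigma'\|u\|^2\le\cE(u)+\Sigma'\|\Pi_{[0,\Sigma']}u\|^2$, and the projection has finite rank. Split each of its eigenfunctions into a bounded part and a part that is small in $L^2$. This gives $\|\Pi_{[0,\Sigma']}u\|^2\le\delta\|u\|^2+K_\delta\|u\|_1^2$ for every $\delta>0$, and hence \eqref{eq:SP}.

For the log-Sobolev case, Jensen's inequality and the bound $\log x\ge s-e^{s-1}/x$ give
\[
\mathrm{Ent}_\rho(u^2)\ge\|u\|^2\log\frac{\|u\|^2}{\|u\|_1^2}\ge s\|u\|^2-e^{s-1}\|u\|_1^2 .
\]
Take $s=2C_{\rm LS}\Sigma$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:plugin}}

Let $\mathcal D=(\Hh_\theta+1)^{-1}-(\Hh+1)^{-1}$, so that $\|\mathcal D\|\le1$. We first show that
\begin{equation}\label{eq:D}
\|\mathcal D(g\psi)\|\le7\epsilon\qquad\text{for real }g\text{ with }|g|\le1 .
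\end{equation}
The function $u=(L+1)^{-1}g$ satisfies $|u|\le1$ and $|Lu|\le2$. By a spatial cutoff, $u\psi$ lies in the form domain of $\Hh_\theta$. Take a real $v$ in the core with $\|v\|^2+\|\nabla^\theta v\|^2=1$. The form of $\Hh_\theta+1$, evaluated on $\mathcal D(g\psi)$ and $v\psi$, equals $-\Xi$, where $\Xi=\langle\nabla^\theta u,\nabla^\theta v\rangle-\cE(u,v)$. So it suffices to prove $|\Xi|\le7\epsilon$.

Let $M=1/\epsilon$, let $v_M$ be $v$ truncated to $[-M,M]$, and put $Z=\|v_M\nabla u\|$. We have $\|\nabla v_M\|\le1+M\epsilon/2=\frac32$. Therefore
\[
Z^2=\langle Lu,uv_M^2\rangle-2\int u\,v_M\nabla u\cdot\nabla v_M\,\rho\le2+3Z ,
\]
so $Z\le4$. Splitting according to the size of $v$ gives
\[
\Xi=-\tfrac12\int u\,\mathsf e\cdot\nabla^\theta v\,\rho-\tfrac12\int_{|v|<M}v\,\mathsf e\cdot\nabla u\,\rho+\int_{|v|\ge M}\nabla u\cdot\nabla^\theta v\,\rho-\langle Lu,v-v_M\rangle .
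\]
The four terms are bounded by $\epsilon/2$, $\epsilon Z/2$, $Z/M$ and $1/(2M)$. The last bound uses $|v-v_M|\le v^2/(4M)$. This proves \eqref{eq:D}.

Now take a real unit vector $f=\Pi_{[0,E]}f$, and split it at height $\epsilon^{-2/p}$. Apply \eqref{eq:D} to the bounded part and \eqref{eq:Lp} to the remainder. Each contributes $O(\epsilon^{1-2/p})$, so
\[
\|\mathcal D\,\Pi_{[0,E]}\|\le C\epsilon^{\beta}.
\]
For $\phi=\Pi_{[0,E]}\phi$, put $\phi_t=e^{-it\Hh}\phi$ and $y(t)=e^{it\Hh_\theta}(\Hh_\theta+1)^{-1}(\Hh+1)\phi_t$. Then
\[
y(t)=e^{it\Hh_\theta}\bigl(\phi_t+\mathcal D(\Hh+1)\phi_t\bigr),\qquad
y'(t)=-ie^{it\Hh_\theta}\mathcal D(\Hh+1)^2\phi_t .
\]
Integrating proves the dynamical bound.

If $\Hh\phi=\lambda\phi$ with $\lambda\le E$, then $(\Hh_\theta+1)^{-1}$ has spectrum within $C\epsilon^\beta$ of $(\lambda+1)^{-1}$. This gives the last claim for small $\epsilon$. For the remaining $\epsilon$ it follows from $\inf\operatorname{spec}\Hh_\theta\le\epsilon^2/4$.\hfill$\square$

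\section{Exactly Solvable Examples}\label{app:examples}

\subsection{P\"oschl--Teller Well}

\begin{proof}[Proof of Proposition~\ref{prop:PT}]
Let $s=1/(1-b)$ and $\psi\propto\cosh^{-s}x$. Then
\[
\Hh=-\partial_x^2+s^2-s(s+1)\cosh^{-2}x,\qquad\Sigma=s^2,\qquad E=2s-1,\qquad\phi\propto\psi\sinh x ,
\]
and $\sqrt{1-E/\Sigma}=b$. For large $R$ we have $\phi(R)\asymp\psi(R)^b$. Take $w=1_{[R,\infty)}$ with $\rho([R,\infty))=\epsilon^2$. This gives $\omega_I\ge c\epsilon^{2b}$, and $\omega_I\ge\epsilon$ always holds.

For the second claim we add a distant well $-\mu\delta_R$. Let $G_R(z)$ be the kernel of $(\Hh-z)^{-1}$ at $(R,R)$. Since $\cosh^{-2}$ decays, the resolvent identity gives $G_R(z)\to\frac12(s^2-z)^{-1/2}$ as $R\to\infty$, uniformly on small circles around $0$ and $E$. By the maximum principle, the regular parts
\[
g_0(z)=G_R(z)+\frac{\psi(R)^2}{z},\qquad g_1(z)=G_R(z)-\frac{\phi(R)^2}{E-z}
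\]
converge to the same limit on the respective discs. Choose $1/\mu=g_1(E)$, which tends to $1/(2(s-1))$. Both $\psi(R)$ and $\phi(R)$ are nonzero. So the eigenvalues of $\Hh-\mu\delta_R$ in these discs are exactly the solutions of $G_R(z)=1/\mu$.

Near $E$ this equation reads $\phi(R)^2=(z-E)(g_1(z)-g_1(E))$. On a smaller disc the right side is at most $C(z-E)^2$, so $|z-E|\ge c\,\phi(R)$.

Near $0$, the difference $1/\mu-g_0(z)$ lies between two positive constants, because $g_0(0)\to1/(2s)$. Hence there is a solution $z_0<0$ with $|z_0|\asymp\psi(R)^2$. It is the ground energy, since $G_R$ is increasing on $(-\infty,0)$.

Let $\St$ be the score of the new ground-state density. Then $\Hh_\theta=\Hh-\mu\delta_R-z_0$, and
\[
\tfrac14\|\St-S\|^2=\langle\psi,\Hh_\theta\psi\rangle\le|z_0|\le C\psi(R)^2 .
\]
Choose $R$ so that $4C\psi(R)^2=\epsilon^2$. Then $\operatorname{dist}(E,\operatorname{spec}\Hh_\theta)\ge c\,\phi(R)-|z_0|\ge c'\epsilon^b$.
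\end{proof}

\subsection{Hydrogen Atom}

\begin{proof}[Proof of Proposition~\ref{prop:hyd}]
\emph{The modulus.} Every normalized state $\phi=f\psi$ of level $n$ satisfies $|\phi|\le C(1+r)^{n-1}e^{-r/n}$. The $ns$ state has exactly this order at large $r$. Define $R\sim\log(1/\epsilon)$ by $Re^{-R}=\epsilon$. For an admissible $w$,
\[
\int w|\phi|^2dx\le\int_{r>R}|\phi|^2dx+\epsilon\,\|f^21_{r<R}\|
\le CR^{2n}e^{-2R/n}+C\epsilon\Bigl(\int_0^R(1+r)^{4n-2}e^{(2-4/n)r}dr\Bigr)^{1/2}.
\]
For $n\ge3$ both terms have order $R^{2n}e^{-2R/n}=\epsilon^{2/n}R^{2n-2/n}$. This order is attained by the $ns$ state and a small multiple $w$ of a smooth radial bump on $R\le r\le R+1$. For $n=2$ the bound has order $\epsilon R^{7/2}$. It is attained by the $2s$ state and $w=c\epsilon R^{-7/2}f^21_{r<R}$, which is bounded by $CR^{-1/2}$.

\emph{Lower bound from samples.} Put $\epsilon=N^{-1/2}$, and repeat the proof of Thm.~\ref{thm:lower} with the smooth bump $w$, scaled by a constant so that $W$ lies in the class. For every $n\ge2$ this bump has $\|\Pi w\Pi\|\ge c\epsilon^{2/n}$ and $\int w\rho\le C\epsilon^2$. By the first inequality in \eqref{eq:shift}, the top of the multiplet moves by at least $cN^{-1/n}$. The laws of the samples remain within $\frac14$ in total variation.

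\emph{Upper bound from samples.} Let $\rho_W=\psi_W^2$ be the perturbed density. Its Score Hamiltonian is $\Hh+U$, where $U=W-e_0$. Here $|U|\le2\tau$, and $U$ is constant on the unit ball.

Fix $\delta'>0$ small, and then $\tau$ small. Comparison with radial exponentials outside a large ball, and Harnack's inequality inside it, give uniformly in $W$
\[
ce^{-(1+\delta')r}\le\psi_W\le Ce^{-r/2},\qquad|\phi_W|\le Ce^{-(1/n-\delta')r}
\]
for normalized states $\phi_W$ of the $n$th multiplet. For any fixed $p<2n/(n-1)$ and small enough $\delta'$, the ratio $\phi_W/\psi_W$ is therefore bounded in $L^p(\rho_W)$. H\"older's inequality, used as after \eqref{eq:Lp}, bounds the modulus of this multiplet by $C\epsilon^{2/n-\delta}$.

Let $|x|\ge1$. Harnack's inequality and interior regularity \cite{GT} give $|\partial^\alpha\rho_W|\le C\rho_W(x)$ on the ball of radius $\frac14$ about $x$, for $|\alpha|\le k$. Use a smooth, compactly supported kernel of order $k$ with bandwidth $l=N^{-1/(2k)}$. It estimates the derivatives of $\rho_W$ of order at most $2$ at $x$, with bias $O(l^{k-2}\rho_W(x))$ and variance $O(\rho_W(x)/(Nl^7))$. Insert these estimates in
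\[
U=\frac{\nabla^2\rho_W}{2\rho_W}-\frac{|\nabla\rho_W|^2}{4\rho_W^2}+\frac2r-1 ,
\]
and truncate the result to $[-2\tau,2\tau]$, taking $0$ where the estimated density is not positive. Inside the unit ball use the value obtained at a fixed point of its boundary. Call the result $\widehat U$. The formula is Lipschitz in the relative errors while these are below $\frac12$. Hence, for $|x|\ge1$,
\[
\mathbb E|\widehat U(x)-U(x)|^2\le C\min\{1,\ N^{-1+4/k}/\rho_W(x)\}.
\]
Integrating, and using the decay of $\rho_W$, gives $\mathbb E\|\widehat U-U\|^2_{L^2(\rho_W)}\le CN^{-1+5/k}$.

Output the eigenvalues of the $n$th multiplet of $\Hh+\widehat U$. For small $\tau$, Lemma~\ref{lem:pert} applies to the perturbation $\widehat U-U$ of $\Hh+U$. Both $\|\Pi(\widehat U-U)\Pi\|$ and $\|(\widehat U-U)\Pi\|^2$ are bounded by the modulus evaluated at $\|\widehat U-U\|_{L^2(\rho_W)}$. By Markov's inequality, with probability $0.9$ the error is at most $CN^{-(1-5/k)(1/n-\delta/2)}$. Taking $k$ large completes the proof.
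\end{proof}

\end{document}
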